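\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\ex}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{Binary Sequences with Low Autocorrelation at Low Temperature:
Soft Modes and Prime Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the periodic low autocorrelation model does not freeze.
As the length $N$ tends to infinity through all integers, at least
$\exp(0.245\sqrt u\,N)$ sequences have energy at most $uN$, for each
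fixed $0<u\le2$. At low temperature the entropy per spin is at least
$0.015\,T$, so it is not exponentially small. This entropy is carried
by soft modes of nearly mirror symmetric sequences, which we construct
for every large $N$. Among trial states made of independent bounded
blocks, the order $T$ is optimal up to logarithms. For prime $N$, the
entropy of the nearly mirror symmetric sequences tends to zero with
the energy. We also show that the thermodynamic limit fails to exist,
in a range of couplings, once a cosine-weighted autocorrelation term
is added to the Hamiltonian: even and prime lengths then have
different free energies. For the unmodified model we do not prove a
matching upper bound on the entropy, and we do not decide whether the
limit exists.
\end{abstract}

\section{Introduction}

Two questions lie behind this paper. The first comes from sequence
design: how many binary sequences have almost perfect periodic
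autocorrelation? The second comes from statistical mechanics: what is
the low temperature phase of a frustrated system whose couplings are
fixed by arithmetic and not by chance?

Golay \cite{Go} and Bernasconi \cite{Be} introduced the statistical
approach to these sequences. Marinari, Parisi and Ritort \cite{MPR}
studied the periodic model, and obtained its high temperature free
energy by replica methods. For low temperature they proposed a picture
close to the Random Energy Model \cite{De}. A few configurations
should dominate, their excitations should have a gap, and the specific
heat should be exponentially small. They also raised the possibility
that different sequences of lengths give different thermodynamic
limits.

The picture is natural. Flipping a small random fraction of the spins
of a ground state gives $\exp(cNu\log(1/u))$ sequences with energy
$uN$, and hence an entropy that is exponentially small in $1/T$. We
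know of no better lower bound in the literature.

We show that the picture is wrong. There are at least
$\exp(cN\sqrt u)$ such sequences, and the entropy is at least linear
in $T$. The mechanism is simple. The energy measures the distance of
the Fourier coefficients from the unit circle. A mirror symmetric
sequence has real coefficients. An antisymmetric perturbation moves
them in the imaginary direction, which is tangent to the circle. So a
density $\rho$ of free antisymmetric spins gives an entropy of order
$\rho$ and costs an energy of order $\rho^2$. The work lies in building
a symmetric background that leaves room for these spins and still has
a flat spectrum.

We also show that dependence on the arithmetic of $N$ does occur, for a
Hamiltonian with the same four-spin terms and different weights. The
reason is that, for prime $N$, a binary sequence is almost determined
by accurate values of any positive fraction of its Fourier
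coefficients.

In Section \ref{S2} we define the model and state the results. In
Section \ref{S3} we build the symmetric backgrounds, and in Section
\ref{S4} we count their soft modes. In Section \ref{S5} we show that,
among states with independent excitations, mirror order is necessary
for this effect. Section \ref{S6} treats prime lengths. In Section
\ref{S7} we discuss the phase diagram, and in Section \ref{S8} we
conclude.

Related work is as follows. The glassy behavior of these models is
studied in \cite{BM,MR}, and their exact ground states for special $N$
in \cite{MB}. The recent construction of asymptotically flat
Littlewood polynomials \cite{OA} implies that the ground state energy
is $o(N)$ for all $N$. Section \ref{S3} borrows the strategy of that
work: take a bounded polynomial on a torus, defined by a martingale
recursion, spread its harmonics by quadratic phases, and separate them
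by a hypergraph matching. What we add is a construction that treats
position and frequency alike, so that the Fourier transform is real.
This needs periodic boundary conditions, since symmetric sequences have
bounded merit factor on the open chain \cite{FSS}. Section \ref{S6}
rests on \cite{RS,KL}. It is related in spirit to the rigidity of
finitely valued stationary sequences with a spectral gap \cite{BSW}.

\section{Definition of the Model}\label{S2}

The spins $\sigma_j=\pm1$ are indexed by $j\in\Z_N$. Write
$\ex(x)=e^{2\pi ix}$. For a function $f$ on $\Z_N$ put
\[
\hat f(p)=\frac1{\sqrt N}\sum_jf_j\,\ex(pj/N),\qquad
\|f\|_q^q=\frac1N\sum_j|f_j|^q .
\]
Let $B=\hat\sigma$ and $C_k=\sum_j\sigma_j\sigma_{j+k}$. The
Hamiltonian of \cite{MPR} is
\begin{equation}\label{H}
H=\frac1{N-1}\sum_{k=1}^{N-1}C_k^2=\frac{N^2}{N-1}\,U,\qquad
U=\bigl\||B|^2-1\bigr\|_2^2 .
\end{equation}
The partition function is $Z_N(\beta)=\sum_\sigma e^{-\beta H}$, with
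$\beta=1/T$. Logarithms are natural, and
$h(x)=-x\log x-(1-x)\log(1-x)$.

For a real sequence $m$, define the \emph{mirror order parameter}
\begin{equation}\label{M}
M(m)=\max_s\Bigl|\frac1N\sum_jm_jm_{s-j}\Bigr|
=\max_s\Bigl|\frac1N\sum_p\hat m(p)^2\,\ex(-ps/N)\Bigr| .
\end{equation}
Let $\cN_N(u)$ be the number of sequences with $H\le uN$ and
$M(\sigma)\ge1-2\sqrt u$. Our main result is the following.

\begin{theorem}\label{T1}
Let $N\to\infty$ through all integers. For $0<u\le2$,
\begin{equation}\label{count}
\liminf\frac1N\log\cN_N(u)\ \ge\ \sqrt{\frac u8}\,\log2 .
\end{equation}
For $0<T\le10$,
\begin{equation}\label{free}
\liminf\frac1N\log Z_N(\beta)\ \ge\ \frac{(\log2)^2}{32}\,T .
\end{equation}
The entropy per spin of the Gibbs measure obeys the same lower bound
as in \eqref{free}.
\end{theorem}

For prime lengths, the sequences counted in \eqref{count} have no
residual entropy.

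\begin{theorem}\label{T2}
$\displaystyle\lim_{u\to0}\ \limsup_{N\ \mathrm{prime}}\
\frac1N\log\cN_N(u)=0$.
\end{theorem}

For the third result we introduce a second autocorrelation energy,
\[
H'=\frac1N\sum_{k=0}^{N-1}\cos\frac{2\pi k}N\;C_k^2
=\sum_p|B(p)|^2\,|B(p+1)|^2\ \ge0 ,
\]
and put $Z_N(\beta,\beta')=\sum_\sigma e^{-\beta H-\beta'H'}$.

\begin{theorem}\label{T3}
For all $\beta,\beta'\ge0$,
\[
\liminf_{N\ \mathrm{even}}\frac1N\log Z_N(\beta,\beta')\ge\frac{\log2}2-3\beta .
\]
For all $\beta\ge0$,
\[
\lim_{\beta'\to\infty}\ \limsup_{N\ \mathrm{prime}}\frac1N\log Z_N(\beta,\beta')\le0 .
\]
Hence, if $0\le\beta<(\log2)/6$ and $\beta'$ is large enough,
$N^{-1}\log Z_N(\beta,\beta')$ has no limit as $N\to\infty$.
\end{theorem}

\section{Symmetric Sequences with a Flat Spectrum}\label{S3}

We need an even sequence that is close to $0$ on a fraction $\rho$ of
the sites, is close to $\pm1$ on the others, and has a Fourier
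transform close to $\pm\sqrt{1-\rho}$. The following three inequalities
express this.

\begin{proposition}\label{P}
Let $0<\rho<1$ and $\eps>0$. For all sufficiently large $N$ there is
$a:\Z_N\to[-1,1]$, with $a_{-j}=a_j$, such that
\begin{equation}\label{a}
\|a\|_1\le1-\rho+\eps,\qquad\|a\|_2^2\ge1-\rho-\eps,\qquad
\|\hat a\|_\infty^2\le1-\rho+\eps .
\end{equation}
\end{proposition}

It is enough to prove this with $O(\eps)$ in place of $\eps$, where the
implied constant is absolute. It is also enough to prove it along some
subsequence of any given sequence $N\to\infty$.

We take two polynomials $F$ and $G$ on a torus, and use one wave packet
for each pair formed by a harmonic of $F$ and a harmonic of $G$. In
position space the packets add up to copies of $F$. In Fourier space
they add up to copies of $G$.

\subsection{Two polynomials}

Put $G_0=0$ and
\[
G_i=G_{i-1}+\tfrac12(1-G_{i-1}^2)\cos2\pi\theta_i .
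\]
By induction $G_i$ is even and $|G_i|\le1$. Moreover
$\int G_i^2-\int G_{i-1}^2=\frac18\int(1-G_{i-1}^2)^2$. These
increments are summable, so $\int G_i^2\to1$. Fix $G=G_{m-1}$, with
$m\ge3$ and $\|G\|_2^2\ge1-\eps$. Every harmonic of $G$ has last
nonzero coordinate $\pm1$.

Let $\varphi$ be a Fej\'er mean of the indicator function of a
symmetric arc of length $1-\rho$, with $\int\varphi^2\ge1-\rho-\eps$.
Put $F=G\,\varphi(\theta_m)$, and regard both $F$ and $G$ as functions
on $\T^m$. Then
\begin{equation}\label{F}
|F|\le1,\qquad1-\rho-2\eps\le\|F\|_2^2\le\|F\|_1\le1-\rho .
\end{equation}
Write
\[
F=\sum_{t\in\cT}f_t\,\ex(t\cdot\theta),\qquad
G=\sum_{r\in\cR}g_r\,\ex(r\cdot\theta),
\]
with nonzero real coefficients satisfying $f_{-t}=f_t$ and
$g_{-r}=g_r$. We have $\cR\subset\cT$. All these harmonics are
primitive vectors, so two of them are parallel only if they are equal
or opposite.

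\subsection{Boxes with prescribed volumes}

Let $t_1,\dots,t_d$ represent $\cT$ up to sign, and let
$c_1,\dots,c_d>0$. We claim that there are $v_1,\dots,v_d\in\R^m$ such
that the products $\prod_l|t_i\cdot v_l|$ are proportional to the
$c_i$, with arbitrarily small relative error.

Choose $z_l$ orthogonal to $t_l$ and to no other $t_i$, and put
$v_l=z_l+sb_lt_l$ with $b_l>0$. As $s\downarrow0$,
\[
\prod_l|t_i\cdot v_l|=(1+o(1))\,s\,b_i|t_i|^2\prod_{l\ne i}|t_i\cdot z_l| .
\]
A suitable choice of the $b_i$ proves the claim. After a small
perturbation we may also assume that $t\cdot v_l\ne0$ for every $l$ and
every nonzero $t\in\Z^m$.

Apply the claim with $c_i=|f_{t_i}|$. Put $D=2d$ and $v_{l+d}=v_l$. Let
$V_t$ be the $D\times D$ diagonal matrix with entries $t\cdot v_l$, and
let $Q_t=V_t[-\frac12,\frac12]^D$. Apply the claim again with the
numbers $|g_r|$, using arbitrary values on $\cT\setminus\cR$. This
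gives matrices $W_r$ and boxes $Q'_r=W_r[-\frac12,\frac12]^D$. Note
that $V_t$ is linear in $t$ and $W_r$ is linear in $r$. After
rescaling, we have $\sum_{\cT}|Q_t|=\sum_{\cR}|Q'_r|=1$ and
\begin{equation}\label{amp}
\frac{|f_t|}{|Q_t|^{1/2}}\in(1\pm\eps)\|F\|_2,\qquad
\frac{|g_r|}{|Q'_r|^{1/2}}\in(1\pm\eps)\|G\|_2 .
\end{equation}

\subsection{Packing the boxes}

We use Kahn's fractional form \cite{Ka} of the Frankl--R\"odl--Pippenger
theorem. For every $n$ and $\eta>0$ there is $\gamma>0$ with the
following property. Suppose that the edges of an $n$-uniform hypergraph
carry nonnegative weights, with total at most $1$ at each vertex and at
most $\gamma$ at each pair of vertices. Then there is a matching whose
size is at least $1-\eta$ times the total weight.

For $\alpha=(\alpha_1,\dots,\alpha_m)$ with entries in an abelian
group, and $t\in\Z^m$, write $t\cdot\alpha$ for the corresponding
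integer combination of the entries.

\begin{lemma}\label{pack}
Let $X=\R^D/\Lambda$ be a torus of volume one. Let
$t_1,\dots,t_n\in\Z^m$, $n\ge2$, be pairwise linearly independent. Let
$Q_1,\dots,Q_n$ be closed boxes centered at $0$, with total volume
$\frac12$. For every $\eps>0$ and all sufficiently small $\delta$,
there are $J=\lceil(1-\eps)\delta^{-D}\rceil$ points
$\alpha^\nu\in X^m$ such that the $2nJ$ boxes
$\pm t_i\cdot\alpha^\nu+\delta Q_i$ are pairwise disjoint in $X$.
\end{lemma}

\begin{proof}
An integer matrix of rank two maps $X^m$ onto $X^2$. So, for uniform
$\alpha$, the points $t_i\cdot\alpha$ are uniform and pairwise
independent. Fix a small $\eta$ and a large $K$, and let $\delta\to0$.

Cut a fundamental parallelepiped into $\ell^D$ equal cells, where
$\ell$ is even and $\ell\sim1/(K\delta)$. The map $x\mapsto-x$ pairs
the cells and fixes none. For each pair of cells, independently,
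choose a type $i$ with probability $q_i=2|Q_i|$. On one cell of the
pair, lay a uniformly random translate of the grid of boxes
$(1+\eta)\delta Q_i$. Keep the boxes that lie inside the cell, and
reflect them to the other cell. Call these boxes \emph{slots}. The
\emph{core} of a slot is the concentric open box $\eta\delta Q_i$. If
$x$ lies in the core, then $x+\delta Q_i$ lies in the interior of the
slot.

Put $\kappa=(\eta/(1+\eta))^D$ and $\Pi=\prod_i(q_i\kappa)$. A given
point lies in a core of type $i$ with probability at most $q_i\kappa$.
Equality holds outside a neighborhood of the cell boundaries, which
has measure $O(1/K)$.

Let $\Omega$ be the set of $\alpha$ for which the points
$t_i\cdot\alpha$ lie in $n$ different pairs of cells. It has measure
$1-o(1)$. Form a hypergraph whose vertices are the pairs of opposite
slots. Each $\alpha\in\Omega$ for which every $t_i\cdot\alpha$ lies in
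a core of type $i$ defines an edge. Give each edge the measure of the
set of $\alpha$ that define it. The expected total weight is at least
$(1-O(1/K)-o(1))\Pi$.

Now condition on the choices in one pair of cells, and consider a
vertex there, of type $i$ and with cores $\pm A$. Its weight is the
integral, over those $\alpha\in\Omega$ with $t_i\cdot\alpha\in\pm A$,
of a product of $n-1$ independent indicators. The weight is therefore
at most $2|A|=O(\delta^D)$, and its mean is at most
\[
\frac{2|A|\,\Pi}{q_i\kappa}=(1+\eta)^D\delta^D\,\Pi=:\Delta .
\]
The integrands at two points $\alpha$ and $\alpha'$ are independent
unless they involve a common pair of cells. By pairwise independence,
such $(\alpha,\alpha')$ have measure $O(|A|^2\ell^{-D})$. So the
variance of the weight is $o(\Delta^2)$.

Delete all vertices of weight greater than $(1+\eta)\Delta$. There are
$O(\delta^{-D})$ vertices, so by Chebyshev's inequality the expected
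loss of weight is $o(1)$. By pairwise independence again, any two
vertices share a weight $O(\delta^{2D})=o(\Delta)$. Fix an outcome in
which the remaining weight is at least its mean, and divide all weights
by $(1+\eta)\Delta$. Kahn's theorem gives a matching of size at least
\[
\frac{(1-\eta)(1-O(1/K)-o(1))}{(1+\eta)^{D+1}}\ \delta^{-D}.
\]
This exceeds $J$ for suitable $\eta$ and $K$. Choose one $\alpha$ for
each of $J$ edges of the matching.
\end{proof}

\subsection{From $\R^D$ to the closed chain}

Let $L=\lfloor N^{1/D}\rfloor$. For $n\in\Z^D$ put
$p(n)=\sum_in_iL^{i-1}\bmod N$. For a Schwartz function $\Phi$ on
$\R^D$ put $\check\Phi(y)=\int\Phi(x)\,\ex(y\cdot x)\,dx$, and define a
sequence on $\Z_N$ by
\[
(\cP\Phi)_j=\sum_{z\in\Z^D}\Phi\Bigl(z+\frac jN(1,L,\dots,L^{D-1})\Bigr).
\]
Poisson summation gives
\begin{equation}\label{poisson}
\widehat{\cP\Phi}(p)=\sqrt N\sum_{n:\ p(n)=p}\check\Phi(n).
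\end{equation}
Let $\Lambda_N=\{n/L:\ p(n)=0\}$. Write $N=\sum_iN_iL^{i-1}$ with
$0\le N_i<L$ for $i<D$. Then $N_D/L\to1$. With $e_i$ the coordinate
vectors, a basis of $\Lambda_N$ consists of the vectors $e_i-e_{i+1}/L$
for $i<D$, together with $(N_1,\dots,N_D)/L$. Pass to a subsequence
along which this basis converges. The limit spans a lattice $\Lambda$
of covolume one.

Apply Lemma \ref{pack} twice, with the same $\delta$. Use the boxes
$Q'_r$ on $\R^D/\Z^D$ and the boxes $Q_t$ on $\R^D/\Lambda$. After
lifting, we obtain $\tau^\nu,\alpha^\nu\in(\R^D)^m$, $\nu\le J$, with
two properties.
\begin{itemize}
\item The boxes $r\cdot\tau^\nu+\delta Q'_r$, for $r\in\cR$ and
$\nu\le J$, are disjoint modulo $\Z^D$.
\item The boxes $t\cdot\alpha^\nu+\delta Q_t$, for $t\in\cT$ and
$\nu\le J$, are disjoint modulo $\Lambda$. Being closed, they are also
disjoint modulo $\Lambda_N$ for large $N$.
\end{itemize}
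Each box embeds in its torus. All these data now stay fixed as
$N\to\infty$.

\subsection{The wave packets}

Let $\chi$ be a smooth function supported in $(-\frac12,\frac12)^D$,
even in each variable, with $0\le\chi\le1$ and $\int\chi^2\ge1-\eps$.
Let $S$ be the diagonal matrix with $d$ entries $+1$ followed by $d$
entries $-1$. With $x'=x-r\cdot\tau^\nu$, define
\[
\Phi^\nu_{r,t}(x)=\chi(W_r^{-1}x'/\delta)\;
\ex\Bigl(-L\bigl[(t\cdot\alpha^\nu)\cdot x'
+\tfrac12x'\cdot SV_tW_r^{-1}x'\bigr]\Bigr).
\]
With $y'=y-t\cdot\alpha^\nu$, we claim that
\begin{multline}\label{packet}
L^{D/2}\,\check\Phi^\nu_{r,t}(Ly)
=\Bigl(\frac{|Q'_r|}{|Q_t|}\Bigr)^{1/2}\chi(V_t^{-1}y'/\delta)\;
\ex\Bigl(L\bigl[(r\cdot\tau^\nu)\cdot y
+\tfrac12y'\cdot SW_rV_t^{-1}y'\bigr]\Bigr)\\
+o(1)\,(1+|y|)^{-D-1},
\end{multline}
uniformly in $y$.

To see this, put $R=SV_tW_r^{-1}$ and complete the square. The phase
shown in \eqref{packet} factors out. What remains is the convolution of
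$\chi(W_r^{-1}x/\delta)$ with $\ex(-Lx\cdot Rx/2)$, evaluated at
$R^{-1}y'$. The Fourier multiplier of this convolution is
\[
L^{-D/2}\,|\det R|^{-1/2}\ \ex(-\operatorname{sgn}R/8)\
\ex(\xi\cdot R^{-1}\xi/2L).
\]
The entries of $R$ come in opposite pairs, so its signature
$\operatorname{sgn}R$ is zero. This is why we doubled the dimension.
Multiplication by the last factor tends to the identity on each
Schwartz function, in the Schwartz topology. This proves
\eqref{packet}.

Now put
\[
\Phi=\sum_{\nu\le J}\ \sum_{r\in\cR}\ \sum_{t\in\cT}
\frac{g_r\,f_t}{|Q'_r|^{1/2}}\ \Phi^\nu_{r,t},\qquad
a=\frac{\cP\Phi}{1+\eps}.
\]
Since $\Phi^\nu_{-r,-t}(-x)=\Phi^\nu_{r,t}(x)$, the sequence $a$ is
even.

The phase of $\Phi^\nu_{r,t}$ is linear in $t$. Write it as
$t\cdot\theta^\nu_r(x)$. Summing over $t$ first, we get
\[
\Phi(x)=\sum_{\nu,r}\frac{g_r}{|Q'_r|^{1/2}}\,
\chi(W_r^{-1}x'/\delta)\,F(\theta^\nu_r(x)).
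\]
The terms have disjoint supports modulo $\Z^D$. So $a$ is real, and
$|a|\le1$ by \eqref{F} and \eqref{amp}.

The phase in \eqref{packet} is linear in $r$. Write it as
$r\cdot\psi^\nu_t(y)$. Summing over $r$ first, we get
\[
L^{D/2}\,\check\Phi(Ly)=\sum_{\nu,t}\frac{f_t}{|Q_t|^{1/2}}\,
\chi(V_t^{-1}y'/\delta)\,G(\psi^\nu_t(y))+o(1)(1+|y|)^{-D-1}.
\]
In \eqref{poisson} the point $y=n/L$ runs over a coset of $\Lambda_N$.
At most one main term is nonzero on that coset, and the errors add up
to $o(1)$. Since $N/L^D\to1$ and $|G|\le1$, we obtain
\[
\|\hat a\|_\infty\le\|F\|_2+o(1)\le\sqrt{1-\rho}+o(1).
\]

It remains to compute $\|a\|_1$ and $\|a\|_2$. Let $q=1$ or $2$, let
$t\in\Z^m$, and consider the function
$\chi(W_r^{-1}x'/\delta)^q\,\ex(t\cdot\theta^\nu_r(x))$. By
\eqref{poisson}, the average over $\Z_N$ of its image under $\cP$ is
the sum of its transform over $L\Lambda_N$. For $t=0$ this sum tends to
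$\delta^D|Q'_r|\int\chi^q$. For $t\ne0$ the matrix $V_t$ is invertible,
so the computation behind \eqref{packet} shows that the sum is
$O(L^{-D/2})$. Thus $\theta^\nu_r$ is asymptotically equidistributed
on each box. Approximating $|F|^q$ uniformly by trigonometric
polynomials, we find
\[
\|\cP\Phi\|_q^q\ \longrightarrow\ J\delta^D\,\|F\|_q^q\int\chi^q\
\sum_{r\in\cR}|Q'_r|\Bigl(\frac{|g_r|}{|Q'_r|^{1/2}}\Bigr)^q .
\]
We have $1-\eps\le J\delta^D\le1$. By \eqref{F} and \eqref{amp}, both
$\|a\|_1$ and $\|a\|_2^2$ equal $1-\rho+O(\eps)+o(1)$. This proves
Proposition \ref{P}.\qed

\section{The Soft Modes and the Low Temperature Entropy}\label{S4}

We now prove Theorem \ref{T1}. Fix $0<\rho<1$ and a small $\eps$, and
take $a$ from Proposition \ref{P}. Since $\|a\|_2^2\le\|a\|_1$, the
number $\rho'=1-\|a\|_1$ satisfies $|\rho'-\rho|\le\eps$.

Choose $\sigma$ at random, independently on each mirror pair $\{j,-j\}$
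with $j\ne-j$.
\begin{itemize}
\item With probability $|a_j|$, set
$\sigma_j=\sigma_{-j}=\operatorname{sign}a_j$.
\item Otherwise set $\sigma_j=-\sigma_{-j}$ equal to a uniform random
sign. We call such a pair \emph{free}.
\end{itemize}
At the one or two sites with $j=-j$, choose $\sigma_j$ with mean $a_j$.

Write $\sigma=a+\xi+\eta$, with $\xi$ even and $\eta$ odd. Both are
centered. On a mirror pair, $\E\xi_j^2=|a_j|-a_j^2$ and
$\E\eta_j^2=1-|a_j|$. The functions $\hat a$, $\hat\xi$ and
$Y=-i\hat\eta$ are real. Therefore
\begin{equation}\label{three}
|B|^2-1=\bigl(\hat a^2-1+\rho\bigr)+\bigl(2\hat a\hat\xi+\hat\xi^2\bigr)
+\bigl(Y^2-\rho\bigr).
\end{equation}
There is no term linear in $Y$. We estimate the three terms in mean
square over $p$ and $\sigma$.

By \eqref{a} and Parseval's identity, the function
$1-\rho+\eps-\hat a^2$ takes values in $[0,2]$ and has mean at most
$2\eps$. So the first term has mean square $O(\eps)$.

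Each of $\hat\xi(p)$ and $Y(p)$ is a sum of at most $N$ independent
centered variables of size $O(N^{-1/2})$. Its fourth moment is
therefore three times its squared variance, up to $O(1/N)$. The
variance of $\hat\xi(p)$ is at most
$2(\|a\|_1-\|a\|_2^2)+o(1)\le4\eps+o(1)$. So the second term has mean
square $O(\eps)+o(1)$.

Finally,
\[
\E Y(p)^2=\rho'-\frac1N\sum_j(1-|a_j|)\cos\frac{4\pi pj}N .
\]
By Parseval's identity, the last term has mean square $O(1/N)$ over
$p$. So the third term of \eqref{three} has mean square
$2\rho^2+O(\eps)+o(1)$. The triangle inequality and \eqref{H} give
\begin{equation}\label{energy}
\E H/N\le2\rho^2+O(\sqrt\eps)+o(1).
\end{equation}

Let $n$ be the number of free pairs. Then $\E n=\rho'N/2+O(1)$, and
$n/N-\rho'/2\to0$ in probability. A configuration with $n$ free pairs
has probability at most $2^{-n}$, and it satisfies
$M(\sigma)\ge1-4n/N$.

To prove \eqref{count}, take $\rho<\sqrt{u/2}$ and $\eps$ small. By
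\eqref{energy} and Markov's inequality, the event $H\le uN$ has
probability bounded away from zero. The same is true after we add the
condition $|2n/N-\rho|\le2\eps$. On the resulting event
$M(\sigma)\ge1-2\sqrt u$. Hence $\cN_N(u)\ge c\,2^{(\rho-2\eps)N/2}$
with $c>0$ independent of $N$. Let $\eps\to0$ and
$\rho\uparrow\sqrt{u/2}$.

To prove \eqref{free}, use the Gibbs variational principle. Any law on
configurations, with entropy $\cS$, satisfies
$\log Z_N\ge\cS-\beta\,\E H$. Our law has $\cS\ge\E n\,\log2$. Letting
$\eps\to0$ gives
\[
\liminf\frac1N\log Z_N\ \ge\ \frac\rho2\log2-2\beta\rho^2 .
\]
The choice $\rho=T\log2/8$, which is less than one for $T\le10$, gives
\eqref{free}. The entropy of the Gibbs measure is
$\log Z_N+\beta\langle H\rangle$, which is at least $\log Z_N$.\qed

\section{States with Independent Excitations}\label{S5}

The usual description of a crystal is a fixed pattern with independent
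local excitations. Within that class, the bound \eqref{free} is nearly
optimal, and mirror order is needed to get anything like it.

\begin{proposition}\label{P2}
Fix $K$. Suppose that the sites are partitioned into blocks of at most
$K$ sites, not necessarily consecutive, and that the spins of
different blocks are independent. Put $m=\E\sigma$ and
$v=1-\|m\|_2^2$. Then the entropy satisfies $\cS\le Nh(v/2)$, and
\begin{equation}\label{block}
\E U\ \ge\ \max\Bigl\{v^2,\ \tfrac23\bigl(1-KM(m)\bigr)v\Bigr\}-O_K(N^{-1/2}).
\end{equation}
Consequently, for $T\le\frac12$,
\[
(\cS-\beta\,\E H)/N\le CT\log^2(1/T)+o(1),
\]
with an absolute constant $C$. If $M(m)\le1/(2K)$, the same quantity
is at most $e^{-2\beta/3}+o(1)$.
\end{proposition}

\begin{proof}
The entropy of $\sigma_j$ is $h((1-|m_j|)/2)\le h((1-m_j^2)/2)$.
Subadditivity and concavity give the bound on $\cS$.

Write $B(p)=b+\zeta$ with $b=\hat m(p)$, and put $v_p=\E|\zeta|^2$.
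The average of $v_p$ over $p$ is $v$. The third cumulants of $\zeta$
are $O_K(N^{-1/2})$ and the fourth are $O_K(N^{-1})$. So, with
$x=|b|^2+v_p-1$,
\[
\E(|B|^2-1)^2=x^2+4\,\E(\operatorname{Re}\bar b\zeta)^2+v_p^2+|\E\zeta^2|^2
+O_K\bigl((1+|b|)N^{-1/2}\bigr).
\]
The error averages to $O_K(N^{-1/2})$, and we omit it below. Averaging
over $p$ shows that $\E U\ge N^{-1}\sum_pv_p^2\ge v^2$.

Next, $4\,\E(\operatorname{Re}\bar b\zeta)^2
=2|b|^2v_p+2\operatorname{Re}(\bar b^2\,\E\zeta^2)$, and
\[
x^2+2|b|^2v_p+v_p^2=(x+v_p)^2+2v_p-2v_p^2 .
\]
The average of $\bar b^2\,\E\zeta^2$ over $p$ equals
\[
\frac1N\sum_{i,j}\operatorname{Cov}(\sigma_i,\sigma_j)\;
\frac1N\sum_lm_lm_{i+j-l},
\]
and this has modulus at most $KM(m)v$. Hence
$\E U\ge2v-2\,\E U-2KM(m)v$, which proves \eqref{block}.

The two consequences follow by maximizing $h(v/2)-\beta v^2$ and
$h(v/2)-\beta v/3$ over $v$.
\end{proof}

\section{Prime Lengths and the Thermodynamic Limit}\label{S6}

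Theorems \ref{T2} and \ref{T3} both follow from one property of prime
lengths.

\begin{proposition}\label{P3}
For every $\gamma,s>0$ there is $\eps>0$ such that the following holds
for all sufficiently large primes $N$. For each $p\in\Z_N$, let $\Xi_p$
be a set of at most two complex numbers. Then at most $e^{sN}$ binary
sequences satisfy $\operatorname{dist}(B(p),\Xi_p)\le\eps$ for at least
$\gamma N$ values of $p$.
\end{proposition}

We use three known facts. A Euclidean lattice $A$ of rank $n$ is
\emph{semistable} if every nonzero sublattice $A'$ satisfies
$(\det A')^{1/\operatorname{rank}A'}\ge(\det A)^{1/n}$.
\begin{itemize}
\item[(i)] Among the nonzero sublattices that minimize
$(\det A')^{1/\operatorname{rank}A'}$, there is one that contains all
the others \cite{Gr}.
\item[(ii)] A semistable lattice has covering radius at most
$C_0\sqrt n\,(\det A)^{1/n}$, where $C_0$ is an absolute constant.
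Regev and Stephens-Davidowitz \cite[Section 6]{RS} prove this with a
multiple of the slicing constant in place of $C_0$. Klartag and Lehec
\cite{KL} prove that the slicing constant is bounded.
\item[(iii)] Suppose that a family in $\{\pm1\}^N$ realizes all sign
patterns on no set of more than $dN$ coordinates, where
$d\le\frac12$. Then it has at most $e^{Nh(d)}$ members. This is the
Sauer--Shelah lemma \cite{Sa}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{P3}]
Fix $0<\alpha<\min(\gamma,1)/3$ with $h(\alpha)+\alpha\log2<s/2$. For
each sequence to be counted, record the following data:
\begin{itemize}
\item a set $P$ of $\lfloor\alpha N\rfloor$ nonzero frequencies at
which the condition holds, containing no pair $\{p,-p\}$;
\item for each $p\in P$, a nearest point of $\Xi_p$;
\item the sum $\sum_j\sigma_j$.
\end{itemize}
For large $N$ there are at most $e^{sN/2}$ possible records. Let
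$\mathcal A$ be the family of sequences with a given record. It
suffices to show that $|\mathcal A|\le e^{sN/2}$.

Give the lattice $A=\{x\in\Z^N:\sum_jx_j=0\}$, of rank $n=N-1$, the
Euclidean norm
\[
|x|_*^2=\sum_jx_j^2+2\eps^{-2}\sum_{p\in P}|\hat x(p)|^2 .
\]
Its determinant is $\sqrt N\,(1+\eps^{-2})^{|P|}$. So
$\Delta=(\det A)^{1/n}\ge\eps^{-\alpha}$ for large $N$.

The cyclic shift is an isometry of $A$, so it preserves the sublattice
given by (i). Since $N$ is prime, the polynomial $1+X+\dots+X^{N-1}$ is
irreducible, and the shift acts irreducibly on $A\otimes\mathbb Q$.
That sublattice therefore has full rank. Hence $A$ is semistable.

By (ii), the Voronoi cells of the lattice points of norm at most
$\Delta\sqrt{8N}$ lie in a ball of radius $(C_0+3)\Delta\sqrt N$. Each
cell has volume $\Delta^n$. So there are at most $C_1^N$ such points,
where $C_1$ is an absolute constant.

For $\sigma,\sigma'\in\mathcal A$ we have $\sigma-\sigma'\in A$ and
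$|\sigma-\sigma'|_*^2\le4N+8|P|\le8N$. Put $k=\lfloor\Delta\rfloor$,
and fix $\sigma^0\in\mathcal A$. All the sums
\[
\sum_{i=1}^k(\sigma^i-\sigma^0),\qquad\sigma^i\in\mathcal A,
\]
are lattice points of norm at most $\Delta\sqrt{8N}$. Suppose that
$\mathcal A$ realizes all sign patterns on a set $I$. Then these sums
take at least $(k+1)^{|I|}\ge\Delta^{|I|}$ different values. Hence
\[
|I|\le dN,\qquad d=\frac{\log C_1}{\alpha\log(1/\eps)} .
\]
Choose $\eps$ so small that $d\le\frac12$ and $h(d)\le s/2$, and apply
(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $u\le1$, and let $\sigma$ be counted by $\cN_N(u)$. By \eqref{M},
one of the $2N$ functions $\omega(p)=\pm\ex(pj/N)$, $j\in\Z_N$,
satisfies
\[
\|B^2-\omega\|_2^2=2+U-2M(\sigma)\le5\sqrt u .
\]
So $|B(p)^2-\omega(p)|^2\le10\sqrt u$ for at least half of the
frequencies. Let $\Xi_p$ consist of the two square roots of
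$\omega(p)$. The distances from $B(p)$ to these roots have product
$|B(p)^2-\omega(p)|$ and sum at least $2$. So the smaller distance is
at most $|B(p)^2-\omega(p)|$. Proposition \ref{P3} now gives
$\cN_N(u)\le2Ne^{sN}$ for any $s>0$, once $u$ is small enough and $N$
is a large prime. The matching lower bound is \eqref{count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $N$ be even. The $2^{N/2}$ sequences of period $N/2$ have $B(p)=0$
for all odd $p$. So they have $H'=0$. For a uniformly chosen one,
$C_{N/2}=N$, and $\E C_k^2=2N$ for all other lags except at most two,
where $\E C_k^2=4N$. Hence $\E H=3N+O(1)$. Jensen's inequality gives
the first claim.

Let $N$ be prime and $s>0$. Take $\eps$ from Proposition \ref{P3} with
$\gamma=\frac14$, and use $\Xi_p=\{0\}$. If $H'\le\eps^4N/2$, then
$|B(p)||B(p+1)|\le\eps^2$ for at least half of the frequencies. It
follows that $|B(p)|\le\eps$ for at least a quarter of them. Since
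$H\ge0$,
\[
Z_N(\beta,\beta')\le e^{sN}+2^Ne^{-\beta'\eps^4N/2}.
\]
For large $\beta'$ the second term is at most one. As $s$ is arbitrary,
the second claim follows.
\end{proof}

The same effect appears, at fixed energy, in the family
$\sum_p|B(p)|^{2\nu}$ considered in \cite{MPR}, when $\nu>0$ is small.
Count the sequences for which this sum is at most $3N/4$. For even $N$
and $\nu\le\frac12$, Jensen's inequality shows that all $2^{N/2}$
sequences of period $N/2$ qualify. On the other hand, if
$\eps^{2\nu}\ge\frac67$, every qualifying sequence has $|B(p)|\le\eps$
for at least $N/8$ frequencies. By Proposition \ref{P3}, the entropy
along the primes tends to zero with $\nu$. So for small $\nu$ this
entropy has no thermodynamic limit.

\section{A Discussion of the Phase Diagram}\label{S7}

We can now return to the scenarios considered in \cite{MPR}.

\begin{itemize}
\item \emph{A frozen low temperature phase.} This is excluded along
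every sequence of lengths. The free energy density is at most
$-0.015\,T^2$ and the entropy density is at least $0.015\,T$. If the
residual entropy of the full model vanishes, then its specific heat
cannot be $o(T)$, let alone exponentially small.

\item \emph{Dominance of a few ground states.} This is excluded even
for the primes $N\equiv3\pmod4$, where Legendre sequences are exact
ground states. Let $T\le10$, and take $\delta\le\frac12$ with
$h(\delta)\le T/100$. By \eqref{free}, the Hamming balls of radius
$\delta N$ around any $e^{o(N)}$ configurations have total Gibbs weight
at most $e^{-TN/200}$ for large $N$. This radius is far larger than the
exponentially small density of gapped excitations.

\item \emph{A first order transition near $T=0.3$.} Our results neither
prove nor exclude it. The soft modes are numerically small at that
temperature. The trial state of Section \ref{S4} has
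$\rho\approx0.026$, which amounts to about half a free pair at $N=38$,
the largest size enumerated in \cite{MPR}.

\item \emph{Dependence on the arithmetic of $N$.} This does occur for
the Hamiltonians of Theorem \ref{T3}. For $H$ alone the question
remains open.
\end{itemize}

The main missing piece is an upper bound for the full model.
Proposition \ref{P2} covers only states with independent blocks, and
Theorem \ref{T2} covers only nearly mirror symmetric sequences of prime
length. We conjecture that the true entropy is of order $T$, and that
the Gibbs measure has mirror order at low temperature. Mirror order
with $M$ close to one means that $B(p)$ is nearly binary, up to a
linear phase. If the conjecture holds, entropy would give a reason for
the resemblance between low energy sequences and their Fourier
transforms that was noticed in \cite{MPR}.

\section{Conclusions}\label{S8}

For every large length, the periodic low autocorrelation model has
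symmetric backgrounds that can host a small density of free
antisymmetric spins, at an energy cost quadratic in that density. As a
result there are at least $\exp(cN\sqrt u)$ sequences of energy at most
$uN$, and the entropy is at least linear in the temperature. For prime
lengths the entropy of the nearly symmetric sequences still vanishes
with the energy. The same property of primes shows that a deterministic
four-spin autocorrelation Hamiltonian, with suitably chosen smooth
weights, has no thermodynamic limit.

\begin{thebibliography}{99}

\bibitem{MPR} E.~Marinari, G.~Parisi and F.~Ritort, Replica field
theory for deterministic models: binary sequences with low
autocorrelation, J. Phys. A 27 (1994) 7615; hep-th/9405148.

\bibitem{Go} M.~J.~E.~Golay, The merit factor of long low
autocorrelation binary sequences, IEEE Trans. Inform. Theory 28 (1982)
543.

\bibitem{Be} J.~Bernasconi, Low autocorrelation binary sequences:
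statistical mechanics and configuration space analysis, J. Physique 48
(1987) 559.

\bibitem{De} B.~Derrida, Random-energy model: an exactly solvable model
of disordered systems, Phys. Rev. B 24 (1981) 2613.

\bibitem{BM} J.-P.~Bouchaud and M.~M\'ezard, Self induced quenched
disorder: a model for the glass transition, J. Phys. I France 4 (1994)
1109.

\bibitem{MR} G.~Migliorini and F.~Ritort, Dynamical behaviour of low
autocorrelation models, cond-mat/9407105.

\bibitem{MB} S.~Mertens and C.~Bessenrodt, On the ground states of the
Bernasconi model, cond-mat/9707104.

\bibitem{OA} OpenAI, Asymptotically minimal maxima of real Littlewood
polynomials (September 2026), and Ultraflat real Littlewood polynomials
(October 2026), preprints, github.com/openai/math.

\bibitem{FSS} M.~L.~Fredman, B.~Saffari and B.~Smith, C. R. Acad. Sci.
Paris S\'er. I 308 (1989) 461. See also K.-U.~Schmidt, Sequences with
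small correlation, arXiv:1602.03722, Section 3.5.

\bibitem{RS} O.~Regev and N.~Stephens-Davidowitz, A reverse Minkowski
theorem, Ann. of Math. 199 (2024) 1; arXiv:1611.05979.

\bibitem{KL} B.~Klartag and J.~Lehec, Affirmative resolution of
Bourgain's slicing problem using Guan's bound, arXiv:2412.15044.

\bibitem{BSW} A.~Borichev, M.~Sodin and B.~Weiss, Spectra of stationary
processes on $\Z$, in \emph{50 Years with Hardy Spaces},
Birkh\"auser, 2018.

\bibitem{Ka} J.~Kahn, A linear programming perspective on the
Frankl--R\"odl--Pippenger theorem, Random Structures Algorithms 8
(1996) 149.

\bibitem{Gr} D.~Grayson, Reduction theory using semistability, Comment.
Math. Helv. 59 (1984) 600.

\bibitem{Sa} N.~Sauer, On the density of families of sets, J. Combin.
Theory Ser. A 13 (1972) 145.

\end{thebibliography}

\end{document}
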